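# The Sharp Dependence on Dimension of the Nyström Method for RBF Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

On a worst-case $n\times n$ symmetric positive semi-definite (SPSD) matrix, the Nyström method needs about $\sqrt n$ columns to attain $1+\epsilon$ relative error in the Frobenius norm. The fast model of Wang, Zhang, and Zhang needs a sketch of the same size. Both methods are mostly applied to RBF kernel matrices, and we determine what becomes of this barrier for data in $\mathbb R^d$. For fixed target rank and fixed $\epsilon$, the worst case over all data sets and bandwidths is
$$\min\Big\{\sqrt n,\ \exp\sqrt{d\log(1+1/\epsilon)}\Big\}^{1+o(1)}$$
for both methods. The number of columns is therefore subexponential in $d$ however large $n$ is, and the $\sqrt n$ barrier first appears in dimension of order $\log^2 n$. The upper bound rests on a new inequality: an RBF kernel matrix whose leading eigenvalues carry a fixed share of its Frobenius norm must have a long column. We also show that $2^{O(d)}k$ columns match the best rank $k$ approximation with no loss, and that a logarithmically larger set can be found in time linear in $n$.

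## 1 Introduction

Kernel methods are often accelerated by replacing the kernel matrix $K\in\mathbb R^{n\times n}$ with a product $CUC^T$. Here $C=KP$ consists of $c$ columns of $K$, picked by a selection matrix $P$. The Nyström method (Williams and Seeger, 2001) takes $U=(P^TKP)^\dagger$. The fast model of Wang, Zhang, and Zhang (2016) uses a second selection matrix $S$ with $s$ columns and takes
$$U=(S^TC)^\dagger(S^TKS)(C^TS)^\dagger .$$
Choosing $S=P$ gives back the Nyström method. With $K_k$ the best rank $k$ approximation, the goal is
$$\|K-CUC^T\|_F^2\le(1+\epsilon)\|K-K_k\|_F^2. \tag{1}$$

The case for the fast model rests on a lower bound. To attain (1), the Nyström method may need $c=\Omega(\sqrt{nk/\epsilon})$ columns (Wang and Zhang, 2013), which makes the subsequent $O(nc^2)$ computations quadratic in $n$. The fast model keeps $c$ small, but it may need $s=\Omega(\sqrt{nk/\epsilon})$ (Wang, Zhang, and Zhang, 2016, Theorem 7).

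The experiments of Wang, Zhang, and Zhang with the fast model all use the RBF kernel
$$K_{ij}=\exp\Big(-\frac{\|x_i-x_j\|_2^2}{2\sigma^2}\Big),\qquad x_1,\dots,x_n\in\mathbb R^d .$$
Their hard instance is a limit of such matrices, obtained from $k$ distant regular simplices. Those simplices need dimension $n/k-1$, whereas in applications $d$ is usually far smaller than $n$. This raises a question that, to our knowledge, has not been studied.

**Question 1.** *Consider all RBF kernel matrices of at most $n$ points in $\mathbb R^d$, with no assumption on the points or on $\sigma$.*

- *Let $c^\star$ be the least number such that, for each of these matrices, some Nyström approximation with at most $c^\star$ columns satisfies (1).*
- *Let $s^\star$ be the least number such that, for each of these matrices, some fast model with $s\le s^\star$ satisfies (1). As in the lower bound cited above, $P$ and $S$ are unscaled, and $S$ selects every index that $P$ selects.*

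*How do $c^\star$ and $s^\star$ depend on $d$? In which dimension does the $\sqrt n$ barrier appear?*

Clearly $s^\star\le c^\star$. Volume arguments suggest growth like $2^{\Theta(d)}$, and hence a threshold at $d\asymp\log n$. The following theorem, proved in Appendix B, shows that the growth is much slower.

**Theorem 1.** *Fix $k\ge1$ and $\epsilon\in(0,1]$. For $n\ge k$ and $d\ge 1$ let*
$$L=\min\Big\{\tfrac12\log\frac nk,\ \sqrt{d\log(1+1/\epsilon)}\Big\}.$$
*Then $\log c^\star$ and $\log s^\star$ both equal $L+O(1+\sqrt L)$, where the implied constant depends only on $k$ and $\epsilon$.*

Thus $n^{o(1)}$ columns suffice whenever $d=o(\log^2n)$. The requirement of $n^{1/2-o(1)}$ columns arises exactly when
$$d\ \ge\ (1-o(1))\,\frac{\log^2n}{4\log(1+1/\epsilon)} .$$

### 1.1 Main Results

Write $\Lambda=\log(1+1/\epsilon)$. We prove four non-asymptotic statements.

- **A long column inequality** (Theorem 3). If $K_k$ carries an $e^{-\theta}$ share of $\|K\|_F^2$, then some column of $K$ has squared norm at least $e^{-\sqrt{d\theta}}\|K\|_F$, up to lower-order terms in the exponent.
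- **An upper bound** (Theorem 4). The Nyström method attains (1) with $\exp\big(\sqrt{d\Lambda}+4\Lambda+O(k\log^2(2d))\big)$ columns.
- **A matching lower bound** (Theorem 5). The fast model, and hence the Nyström method, needs a sketch of size $k\exp\big(L-O(\sqrt{\Lambda L})\big)$.
- **A bound that is uniform in $k$ and $\epsilon$** (Theorem 6). With $2^{O(d)}k$ columns the Nyström method attains (1) even for $\epsilon=0$, and $2^{\Omega(d)}k$ columns are necessary for this. In fixed dimension this makes the Nyström method a linear-time relative-error method.

### 1.2 Paper Organization

Section 2 fixes notation, and Section 3 reviews earlier work. Section 4 presents the long column inequality and the two bounds behind Theorem 1. Section 5 treats arbitrary rank and accuracy. All proofs are collected in the appendices.

## 2 Notation

After rescaling the data we take $\sigma=1$. Points may repeat. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless stated otherwise. We write $[n]=\{1,\dots,n\}$ and denote the entrywise product by $\circ$. The eigenvalues of an SPSD matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, padded with zeros. Table 1 lists the remaining symbols.

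*Table 1: Symbols used throughout.*

| Symbol | Meaning |
|---|---|
| $A[I]$ | principal submatrix on the index set $I$ |
| $A_k$ | best rank $k$ approximation of $A$ |
| $\Vert A\Vert_{(k)}$ | $\Vert A_k\Vert_F$, a unitarily invariant norm of $A$ |
| $\tau_k(A)$ | $\Vert A-A_k\Vert_F$ |
| $T_r(A)$ | $\sum_{j>r}\lambda_j(A)$ |
| $\Lambda$ | $\log(1+1/\epsilon)$ |

The *Nyström residual* of $A$ is $E=A-AP(P^TAP)^\dagger P^TA$. If $A$ is the Gram matrix of vectors $\phi_i$, then $E$ is the Gram matrix of their components orthogonal to the selected vectors. Hence $0\preceq E\preceq A$. If all selected indices lie in $H$, then $E[H]$ is the Nyström residual of $A[H]$. Since $\tau_k(E)\le\tau_k(A)$, we have
$$\|E\|_F^2\le\|E\|_{(k)}^2+\tau_k(A)^2. \tag{2}$$

## 3 Related Work

Section 3.1 states the column selection result that we use. Section 3.2 compares our theorems with known bounds.

### 3.1 Column Selection

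The following lemma is known. Part (a) is a consequence of the sparsification theorem of Cohen, Nelson, and Woodruff (2016), and we recall the derivation in Appendix A. Part (b) is the recursive sampling algorithm of Musco and Musco (2017).

**Lemma 2.** *Let $A$ be an $n\times n$ SPSD matrix and let $r\ge1$ be an integer. A Nyström residual with $\|E\|_2\le T_r(A)/r$ can be obtained*

*(a) with $O(r)$ columns, in deterministic polynomial time;*

*(b) with $c=O(r\log(2r))$ columns, with probability $0.99$, using $O(nc)$ entries of $A$ and $O(nc^2)$ time.*

### 3.2 Bounds for Kernel Approximation

#### 3.2.1 Most Relevant Work

The lower bounds of Wang and Zhang (2013) and Wang, Zhang, and Zhang (2016) are our starting point. They do not constrain the dimension. With the optimal matrix $U=C^\dagger K(C^\dagger)^T$, only $O(k/\epsilon)$ columns are needed for any SPSD matrix (Wang, Luo, and Zhang, 2016). Theorem 1 therefore measures how much the Nyström choice of $U$ can lose on RBF kernels.

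Approximation bounds specific to the RBF kernel go back to Greengard and Strain (1991). Later results include Belkin (2018), Altschuler et al. (2019), and Altschuler and Parrilo (2021). These bounds control the absolute error, and they depend on the size or shape of the region containing the data. They do not imply (1), because $\|K-K_k\|_F$ can be arbitrarily small and the data can be arbitrarily spread out.

#### 3.2.2 Less Relevant Work

In the trace norm, the Nyström method attains relative error with a number of columns independent of $n$ (Guruswami and Sinop, 2012; Dereziński et al., 2020; Epperly, 2026). The general Frobenius norm bounds contain an additive trace term (Gittens and Mahoney, 2016).

Musco and Woodruff (2017) and Bakshi et al. (2020) attain relative Frobenius error in sublinear time for every SPSD matrix. Ye et al. (2019) remove the factor $\sqrt n$ from the fast model by using two independent sketches. These methods produce approximations outside the two classes in Question 1.

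Several classical ideas enter our proofs.

- Lemma 8 decouples a Gaussian interaction with an auxiliary variable, as in the Hubbard–Stratonovich transformation. The dimension enters through $\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/d$, as it does in the concavity of entropy power (Costa, 1985; Villani, 2000).
- Rounding eigenvectors to a partition is standard in spectral proofs of regularity lemmas.
- Lemmas 9 and 12 compare late eigenvalues with earlier ones, in the spirit of Beckermann and Townsend (2017).
- Test functions built in the Fourier domain, as in Lemma 12, were used for the RBF kernel by Avron et al. (2017).

## 4 The Nyström Method on RBF Kernel Matrices

Section 4.1 explains the exponent informally. Sections 4.2 to 4.4 give the upper bound, and Section 4.5 gives the lower bound.

### 4.1 Motivation

Place many random points on a sphere of squared radius $R\approx\sqrt d$. Then $K_{ij}=e^{-R}e^{x_i^Tx_j}$, and $x_i^Tx_j$ is roughly normal with variance $R^2/d$. The off-diagonal entries are near $e^{-R}$, so the Nyström method needs about $e^R$ columns before it captures the leading eigenvector.

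Whether that eigenvector matters depends on the fluctuations of the entries. The mean and second moment of a lognormal variable give $\lambda_1^2\approx e^{-R^2/d}\|K\|_F^2$. Requirement (1) forces us to capture the eigenvector only when this share exceeds $\epsilon/(1+\epsilon)$, that is, when $R<\sqrt{d\Lambda}$.

The main task is to prove that no other configuration is substantially worse.

### 4.2 The Long Column Inequality

**Theorem 3.** *Let $K$ be the RBF kernel matrix of any points in $\mathbb R^d$. Suppose that $\|K\|_F^2\le e^{\theta}\|K\|_{(k)}^2$. Then*
$$\max_i\sum_jK_{ij}^2\ \ge\ \|K\|_F\,\exp\Big(-\sqrt{d\theta}-3\theta-3k\log(72d)\Big).$$

The exponential factor does not involve $n$. No such inequality holds for general SPSD matrices with diagonal close to one. For example, $I_n+n^{-1/2}\mathbf 1\mathbf 1^T$ has bounded $\theta$ and bounded columns, while its Frobenius norm is of order $\sqrt n$.

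The proof is in Appendix C. It joins an approximation of $\|K\|_{(k)}^2$ to $\|K\|_F^2$ by a log-convex curve. If all columns are short, typical interacting points are far apart. In dimension $d$ their distances must then fluctuate, which bounds the curvature of the curve from below.

### 4.3 Error Analysis

**Theorem 4 (Main Result).** *Let $K$ be the RBF kernel matrix of any points in $\mathbb R^d$, let $k\ge1$, and let $\epsilon>0$. Algorithm 1 selects*
$$c\le\exp\Big(\sqrt{d\Lambda}+4\Lambda+O\big(k\log^2(2d)\big)\Big)$$
*columns whose Nyström approximation satisfies (1).*

The proof, in Appendix D, splits the data into three parts. The first part lies in at most $k$ small balls and has a rapidly decaying spectrum. The second part contains few points, by Theorem 3. The third part needs no columns, because its leading eigenvalues already fit within the error allowed by (1).

### 4.4 Algorithm and Time Complexity

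Put
$$R_0=3k\log(72d)+4,\qquad \rho=\sqrt{3R_0},\qquad \tau=\tau_k(K). \tag{3}$$
If $\tau=0$, then $k$ columns reproduce $K$ exactly, so we assume $\tau>0$.

**Algorithm 1: Column selection by peeling.**

1. Set $I=[n]$.
2. While $\|K[I]\|_F>e^{9R_0}\tau$: find a point of $I$ with the most points of $I$ within distance $\rho$, and delete from $I$ all points within distance $4\rho$ of it.
3. While $\|K[I]\|_{(k)}^2>e^{-1/d}\epsilon\tau^2$: delete from $I$ the index of a longest column of $K[I]$.
4. Let $H=[n]\setminus I$, and let $r\ge 1$ be the least integer with $T_r(K[H])/r\le\frac{\tau}{4d}\sqrt{\epsilon/k}$.
5. Output the columns of $K$ whose indices Lemma 2(a) selects for $K[H]$ and $r$.

The algorithm is deterministic. It uses $O(n)$ eigenvalue decompositions and polynomially many other operations. It reads all of $K$, so it does not run in linear time. Section 5 gives a linear-time algorithm that uses more columns.

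### 4.5 Lower Bound

**Theorem 5 (Lower Bound).** *Let $n\ge k\ge1$, $d\ge1$, and $\epsilon\in(0,1]$, and let $L$ be as in Theorem 1. Then*
$$c^\star\ \ge\ s^\star\ \ge\ k\exp\Big(L-O\big(\sqrt{\Lambda L}\big)\Big).$$

The proof is in Appendix E. When $n$ is unrestricted, the exponents in Theorems 4 and 5 agree to first order even for growing $k$ and shrinking $\epsilon$. It suffices that $\Lambda=o(d)$ and $k\log^2(2d)=o(\sqrt{d\Lambda})$.

## 5 Extension to Arbitrary Rank and Accuracy

For fixed $d$, Theorem 4 deteriorates as $k$ or $1/\epsilon$ grows. The next theorem covers that range. Its algorithm groups the points by the cells of the unit grid, keeps the $2^{O(d)}k$ most populated cells, and applies Lemma 2 to the points in those cells. The proof is in Appendix F.

**Theorem 6.** *Let $K$ be the RBF kernel matrix of any $n$ points in $\mathbb R^d$, and let $k\ge1$. Some set of $2^{O(d)}k$ columns has a Nyström residual with*
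$$\|E\|_F\le\|K-K_k\|_F .$$
*Once the points are grouped by cell, a set of $c=2^{O(d)}k\log(2k)$ columns with this property can be found in $O(nc^2)$ time with probability $0.99$.*

Grouping takes expected time $O(nd)$ by hashing. So in fixed dimension, the quadratic cost that Wang, Zhang, and Zhang (2016, Theorem 1) prove for the Nyström method does not occur on RBF kernels.

The exponential dependence on $d$ cannot be avoided here. Take $\Lambda=\alpha d$ in Theorem 5, with $\alpha$ a small constant and with $d$ and $n$ large. The exponent becomes $(\alpha^{1/2}-O(\alpha^{3/4}))d$, so $2^{\Omega(d)}k$ columns are necessary.

## 6 Concluding Remarks

On RBF kernel matrices, the $\sqrt n$ barrier for the Nyström method and the fast model depends on the dimension. It holds from dimension $\log^2n/(4\Lambda)$ onward. Below that dimension it is replaced by $\exp\sqrt{d\Lambda}$, and the constant in this exponent is exact.

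These are worst-case results. The lower-order terms in Theorem 4 and the constants in Theorem 6 are large, and we make no claim about practical performance. We do not know whether the column count of Theorem 4 can be reached in linear time. We also do not know the sharp exponent when $k$ is of order $\sqrt d$ or larger and $\epsilon$ is fixed.

## Appendix A. Elementary Facts

**Lemma 7.** *Let the indices of an SPSD matrix $A$ be partitioned into $I$ and $J$.*

*(a) $\|A\|\le\|A[I]\|+\|A[J]\|$ for each of the norms $\|\cdot\|_F$ and $\|\cdot\|_{(k)}$.*

*(b) $T_{r+r'}(A)\le T_r(A[I])+T_{r'}(A[J])$ for $r,r'\ge0$.*

*(c) $\|A\|_F^2\le\operatorname{tr}(A[I])\big(\|A[I]\|_2+2\|A[J]\|_2\big)+\|A[J]\|_F^2$.*

*(d) $\tau_k(A)^2\ge\tau_k(A[I])^2+\tau_k(A[J])^2$.*

**Proof.** Write $A$ as the Gram matrix of vectors $\phi_i$. Put $X=\sum_{i\in I}\phi_i\phi_i^T$ and $Y=\sum_{i\in J}\phi_i\phi_i^T$. The matrices $X$, $Y$, and $X+Y$ have the same nonzero eigenvalues as $A[I]$, $A[J]$, and $A$, respectively.

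Part (a) is the triangle inequality. For (b), project off the sum of the leading eigenspaces of $X$ and $Y$. For (c), expand $\|X+Y\|_F^2$. For (d), restrict $A-A_k$ to the two diagonal blocks. ∎

**Derivation of Lemma 2(a).** If $T_r(A)=0$, select a column basis. Otherwise put $\lambda=T_r(A)/r$ and $B=A^{1/2}(A+\lambda I)^{-1/2}$. Then $\|B\|_2\le1$ and $\|B\|_F^2\le2r$.

For such a matrix, Cohen, Nelson, and Woodruff (2016) construct in deterministic polynomial time a nonnegative diagonal $D$ with $O(r)$ nonzero entries and $\|B^TDB-B^TB\|_2\le\frac12$. Hence
$$A-A^{1/2}DA^{1/2}\preceq\tfrac12(A+\lambda I).$$
Select the support of $D$. Every $y$ orthogonal to the selected columns of $A^{1/2}$ then satisfies $y^TAy\le\lambda\|y\|_2^2$. This is equivalent to $\|E\|_2\le\lambda$. ∎

## Appendix B. Proof of Theorem 1

The lower bound is Theorem 5, so it remains to bound $c^\star$ from above.

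If $L=\sqrt{d\Lambda}$, use Theorem 4 together with $\log^2(2d)=O(d^{1/4})=O(\sqrt L)$.

If $L=\frac12\log(n/k)$, apply Lemma 2(a) with $r=\lceil\sqrt{nk/\epsilon}\,\rceil\ge k$. Since $T_r(K)\le\sqrt n\,\tau_k(K)$, we get $\|E\|_{(k)}^2\le k\|E\|_2^2\le\epsilon\,\tau_k(K)^2$. By (2), requirement (1) holds with $O(ke^L/\sqrt\epsilon)$ columns. ∎

## Appendix C. Proof of Theorem 3

We first treat nonnegative vectors with disjoint supports. We then approximate the leading eigenspace by such vectors.

### C.1 Key Lemma

**Lemma 8.** *Let $K$ be an RBF kernel matrix in $\mathbb R^d$ and let $f=\|K\|_F$. Let $I_1,\dots,I_q$ be disjoint index sets carrying weights $u_i>0$, with $\sum_{i\in I_a}u_i^2=1$ for every $a$. Define*
$$m_{ab}=\sum_{i\in I_a,\ j\in I_b}u_iu_jK_{ij},\qquad \Delta=\log\frac{f^2}{\sum_{a,b}m_{ab}^2}.$$
*If $R$ is a real number with $fu_i^2\le e^{-R}$ for all $i\in I_1\cup\dots\cup I_q$, then*
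$$R\le\sqrt{d\Delta}+2(\Delta+\log q).$$

**Proof.** *Step 1: an interpolating curve.* For $t\in[0,2]$ define
$$G_{ab}(t)=\sum_{i\in I_a,\ j\in I_b}(u_iu_j)^{2-t}K_{ij}^t,\qquad F(t)=\sum_{a,b}G_{ab}(t)\,G_{ab}(2-t).$$
We have $G_{ab}(0)=1$, and Hölder's inequality gives $G_{ab}(t)\le f^t$. Moreover,
$$F(1)=e^{-\Delta}f^2,\qquad F(2)\le f^2,\qquad F(t)=F(2-t).$$

When expanded, $F(t)$ is the sum of the positive terms
$$(u_iu_j)^{2-t}K_{ij}^t\,(u_{i'}u_{j'})^{t}K_{i'j'}^{2-t}$$
over all $a,b$, all $i,i'\in I_a$, and all $j,j'\in I_b$. Let $\pi_t$ be the probability distribution proportional to these terms. With $\ell_{ij}=\log\big(K_{ij}/(u_iu_j)\big)$ and $\varphi=\log F$, differentiation gives
$$\varphi''(t)=\operatorname{Var}_{\pi_t}(\ell_{ij}-\ell_{i'j'}).$$
Thus $\varphi$ is convex and symmetric about $1$. In particular $\varphi'(1)=0$ and $F(t)\ge F(1)$.

*Step 2: decoupling.* Fix $t\in(0,2)$. Completing the square shows that
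$$K_{ij}^t=(2t/\pi)^{d/2}\int_{\mathbb R^d} e^{-t\|x_i-z\|_2^2}\,e^{-t\|x_j-z\|_2^2}\,dz .$$
Use this identity for $K_{ij}^t$, and use it again with a variable $z'$ for $K_{i'j'}^{2-t}$. This extends $\pi_t$ to a joint distribution with $Z=(z,z')$.

Given $Z$, the triples $(a,i,i')$ and $(b,j,j')$ are independent and identically distributed. Their common law is proportional to
$$u_i^{2-t}e^{-t\|x_i-z\|_2^2}\cdot u_{i'}^{t}e^{-(2-t)\|x_{i'}-z'\|_2^2},\qquad i,i'\in I_a .$$
Consequently the four indices $i,i',j,j'$ are independent given $(Z,a,b)$.

Let $w_a$ be the probability of the label $a$ given $Z$. Let $\Sigma_a$ be the covariance matrix of $x_i$ given $(Z,a)$. Put
$$\bar\Sigma=\sum_aw_a\Sigma_a,\qquad V(t)=\mathbb E_Z\operatorname{tr}\bar\Sigma .$$
By symmetry, the same construction applied to $x_{i'}$ yields $V(2-t)$.

*Step 3: curvature.* Condition on $(Z,a,b)$. Then $\ell_{ij}$ is the sum of a function of $i$, a function of $j$, and the term $(x_i-\mathbb Ex_i)^T(x_j-\mathbb Ex_j)$. The last term is uncorrelated with the other two and has variance $\operatorname{tr}(\Sigma_a\Sigma_b)$.

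Averaging over $a$, $b$, and $Z$, the expected conditional variance of $\ell_{ij}$ is at least
$$\mathbb E_Z\operatorname{tr}\bar\Sigma^2\ \ge\ \frac1d\,\mathbb E_Z(\operatorname{tr}\bar\Sigma)^2\ \ge\ \frac{V(t)^2}d .$$
The same argument applies to $\ell_{i'j'}$, which is conditionally independent of $\ell_{ij}$. The law of total variance now gives
$$\varphi''(t)\ge\frac{V(t)^2+V(2-t)^2}{d}. \tag{4}$$

*Step 4: a lower bound on $V$.* The hypothesis on $u$ gives $K_{ij}/(fu_iu_j)\ge\exp(R-\frac12\|x_i-x_j\|_2^2)$. Therefore
$$\mathbb E_{\pi_t}\exp\Big((2-t)\big(R-\tfrac12\|x_i-x_j\|_2^2\big)\Big)\le\frac{f^{t-2}}{F(t)}\sum_{a,b}G_{ab}(2)\,G_{ab}(2-t)\le\frac{f^2}{F(t)}\le e^\Delta .$$
Keep only the contribution of the event $a=b$. Given $Z$ and the common label $a$, the mean of $\frac12\|x_i-x_j\|_2^2$ is $\operatorname{tr}\Sigma_a$. Jensen's inequality yields
$$\mathbb E_Z\sum_aw_a\exp\Big(\log w_a+(2-t)(R-\operatorname{tr}\Sigma_a)\Big)\le e^\Delta .$$
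Apply Jensen's inequality once more, now over $(Z,a)$, and use $\sum_aw_a\log w_a\ge-\log q$. We obtain
$$V(t)\ge R-\frac{\Delta+\log q}{2-t}. \tag{5}$$

*Step 5: integration.* The function $\omega(t)=\min\{t,2-t\}$ is a probability density on $[0,2]$. By (4),
$$\Delta\ge\varphi(2)-\varphi(1)=\int_1^2(2-t)\varphi''(t)\,dt\ge\frac1d\int_0^2\omega V^2\,dt\ge\frac1d\Big(\int_0^2\omega V\,dt\Big)^2 .$$
Since $\omega(t)\le2-t$, inequality (5) gives $\int_0^2\omega V\,dt\ge R-2(\Delta+\log q)$. The lemma follows. ∎

### C.2 Proof of the Theorem

Let $f=\|K\|_F$, $g=\|K\|_{(k)}$, and $\beta=\max_i\sum_jK_{ij}^2$. Let $h_i$ be the norm of row $i$ of $K_k$. Since $K_k^2\preceq K^2$, we have $h_i^2\le\beta$.

Put $\delta=(8d)^{-1/2}$. The unit sphere of the row space of $K_k$ has a $\delta$-net of size at most $q_0=(3/\delta)^k=(72d)^{k/2}$. Assign each nonzero row to a net point within distance $\delta$ of its direction. Discard every class with $\sum h_i^2<\delta^2g^2/q_0$, and call the remaining classes $I_1,\dots,I_q$. Then $1\le q\le q_0$.

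On each class, let $u_i$ be proportional to $h_i$ and normalized as in Lemma 8. Then
$$fu_i^2\le\frac{f\beta q_0}{\delta^2g^2}\le 8dq_0\,e^\theta\,\frac\beta f . \tag{6}$$

Let $\Pi$ be the orthogonal projector onto the span of the $q$ unit vectors $(u_i)_{i\in I_a}$, extended by zeros. Replace each retained row of $K_k$ by $h_i$ times its net point, and replace the other rows by zero. The columns of the resulting matrix lie in the range of $\Pi$. Rounding and discarding each cost at most $\delta^2g^2$ in squared Frobenius norm, so $\|K_k-\Pi K_k\|_F^2\le2\delta^2g^2$.

Since $\Pi K\Pi\succeq\Pi K_k\Pi\succeq0$, it follows that
$$\sum_{a,b}m_{ab}^2=\|\Pi K\Pi\|_F^2\ge g^2-2\|K_k-\Pi K_k\|_F^2\ge\Big(1-\frac1{2d}\Big)g^2\ge e^{-1/d}g^2 .$$
Thus $\Delta\le\theta+1/d$. Lemma 8 and (6) give
$$\log\frac f\beta\le\sqrt{d\theta}+3\theta+3\log q_0+3+\log(8d).$$
Finally, $3\log q_0=\frac32k\log(72d)$ and $3+\log(8d)\le\frac32\log(72d)$. ∎

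## Appendix D. Proof of Theorem 4

We use the parameters in (3). By Lemma 7(d), $\tau_k(K[I])\le\tau$ for every index set $I$.

### D.1 Key Lemmas

**Lemma 9.** *Let $A$ be the RBF kernel matrix of points in a ball of radius $\varrho>0$ in $\mathbb R^d$. Put $m=\lceil6\varrho^2\rceil$ and $N=(d+1)^m$. Then*
$$T_k(A)\le2(k+1)N\lambda_{k+1}(A).$$

**Proof.** Center the ball at the origin, so that
$$A_{ij}=e^{-\|x_i\|_2^2/2}\,e^{-\|x_j\|_2^2/2}\sum_{p\ge0}\frac{(x_i^Tx_j)^p}{p!}.$$
Each term of this series is an SPSD matrix. Let $B$ be the sum of the terms with $p<m$, and let $G_{ij}=(x_i^Tx_j)^m/m!$. Both matrices have rank at most $N$, and $G_{ii}\le(e\varrho^2/m)^m\le\frac12$.

Since $1/p!\le1/\big(m!\,(p-m)!\big)$ for $p\ge m$, we have
$$A\preceq B+A_k\circ G+(A-A_k)\circ G .$$
The first two terms on the right have total rank at most $(k+1)N$. The third is SPSD with trace at most $T_k(A)/2$. Hence $T_{(k+1)N}(A)\le T_k(A)/2$, and
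$$T_k(A)\le(k+1)N\lambda_{k+1}(A)+T_k(A)/2 .$$
Rearranging proves the claim. ∎

**Lemma 10.** *Let $I$ be nonempty, let $\theta\ge0$, and suppose that $\|K[I]\|_F^2\le e^{\theta+1/d}\|K[I]\|_{(k)}^2$. Deleting the index of a longest column decreases $\|K[I]\|_F$ by at least $\frac12\exp(-\sqrt{d\theta}-3\theta-R_0)$.*

**Proof.** Let $f=\|K[I]\|_F\ge1$ and $\gamma=\exp(-\sqrt{d\theta}-3\theta-R_0)$. By Theorem 3 with parameter $\theta+1/d$, the deleted column has squared norm at least $\gamma f$. The new squared Frobenius norm is at most $f^2-\gamma f\le(f-\gamma/2)^2$. ∎

**Lemma 11.** *If $f=\|K[I]\|_F\ge2\sqrt{d+1}\,\tau$, then some point of $I$ has at least $e^{-2R_0}f$ points of $I$ within distance $\rho$.*

**Proof.** Starting from $I$, delete longest columns until the Frobenius norm is at most $f/2$. Let $D$ be the set of deleted indices.

Before each deletion the current matrix $A$ has $\|A\|_F^2>(d+1)\tau^2$, so $\|A\|_F^2\le(1+1/d)\|A\|_{(k)}^2$. Lemma 10 with $\theta=0$ therefore gives $|D|\le2e^{R_0}f$. Lemma 7(a) gives $\|K[D]\|_F\ge f/2$. Hence some $i\in D$ satisfies
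$$\sum_{j\in D}K_{ij}^2\ge\frac{f^2}{4|D|}\ge\frac18e^{-R_0}f .$$
The points farther than $\rho$ from $x_i$ contribute at most $|D|e^{-3R_0}\le2e^{-2R_0}f$ to this sum. Every other point contributes at most $1$. Since $e^{R_0}\ge24$, there are at least $e^{-2R_0}f$ of the latter points. ∎

### D.2 Proof of the Theorem

Let $H_0$ and $H_1$ be the index sets deleted in lines 2 and 3 of Algorithm 1. Let $J$ be the final value of $I$. Thus $H=H_0\cup H_1$.

*Line 2 runs at most $k$ times.* Suppose that it runs $k+1$ times. By Lemma 11, each of these rounds provides a group of $w=\lceil e^{7R_0}\tau\rceil$ points within distance $\rho$ of the chosen center. Entries of $K$ within a group are at least $e^{-2\rho^2}=e^{-6R_0}$. Different groups are more than $3\rho$ apart, so entries between them are at most $e^{-13R_0}$.

Compress $K$ onto the normalized indicator vectors of the groups. Gershgorin's theorem gives
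$$\lambda_{k+1}(K)\ge w\big(e^{-6R_0}-ke^{-13R_0}\big)\ge\tfrac12e^{R_0}\tau>\tau .$$
This contradicts $\lambda_{k+1}(K)\le\tau$.

The set $H_0$ is therefore a disjoint union of at most $k$ sets, each lying in a ball of squared radius $48R_0$. Lemma 9, Lemma 7(b), and eigenvalue interlacing give
$$T_{k^2}(K[H_0])\le\exp\big(O(k\log^2(2d))\big)\,\tau .$$

*Line 3 deletes few points.* It starts with $\|K[I]\|_F\le e^{9R_0}\tau$. Before each deletion,
$$\|K[I]\|_F^2\le\|K[I]\|_{(k)}^2+\tau^2\le\big(1+e^{1/d}/\epsilon\big)\|K[I]\|_{(k)}^2\le e^{\Lambda+1/d}\|K[I]\|_{(k)}^2 .$$
Lemma 10 with $\theta=\Lambda$ shows that
$$\operatorname{tr}K[H_1]=|H_1|\le2\exp\big(\sqrt{d\Lambda}+3\Lambda+10R_0\big)\,\tau .$$

*The number of columns.* By Lemma 7(b), $T_{k^2}(K[H])\le T_{k^2}(K[H_0])+|H_1|$. The integer in line 4 therefore satisfies
$$r\le k^2+\Big\lceil\frac{4d\sqrt{k/\epsilon}}{\tau}\,T_{k^2}(K[H])\Big\rceil\le\exp\Big(\sqrt{d\Lambda}+4\Lambda+O\big(k\log^2(2d)\big)\Big),$$
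where we used $1/\epsilon\le e^\Lambda$. Line 5 selects $O(r)$ columns.

*The error.* Line 5 ensures $\|E[H]\|_2\le\frac\tau{4d}\sqrt{\epsilon/k}$. We also have $0\preceq E[J]\preceq K[J]$. By Lemma 7(a) and the stopping rule of line 3,
$$\|E\|_{(k)}\le\sqrt k\,\|E[H]\|_2+\|K[J]\|_{(k)}\le\Big(\frac1{4d}+e^{-1/(2d)}\Big)\sqrt\epsilon\,\tau\le\sqrt\epsilon\,\tau .$$
Inequality (2) now gives (1). ∎

## Appendix E. Proof of Theorem 5

The kernel matrix of $k$ distinct points has rank $k$, so $s^\star\ge k$. This proves the theorem when $L$ is at most a constant multiple of $\Lambda$. We may therefore assume that $L/\Lambda$ exceeds a large absolute constant. Since $\Lambda\ge\log2$, the number $L$ is then large as well. Put
$$R=L-\sqrt L,\quad N=\lfloor e^{2L}\rfloor,\quad a=\frac Rd,\quad y=\sqrt{10\Lambda L},\quad \zeta=\frac1{2\sqrt L}.$$
Then $kN\le n$ and $y<R$. Since $L^2\le d\Lambda$, we also have $R^2/d\le\Lambda(1-L^{-1/2})\le\Lambda-\zeta$.

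*One block.* Draw $N$ independent uniform points from $\{\pm\sqrt a\}^d$, and let $B$ be their kernel matrix. Writing $\sigma_{il}$ for the sign of coordinate $l$ of $x_i$, we have
$$B_{ij}=e^{-R}e^{x_i^Tx_j}=e^{-R}\prod_{l=1}^d\big(\cosh a+\sigma_{il}\sigma_{jl}\sinh a\big).$$
Expanding the product writes $B$ as a sum of SPSD matrices, one of which has constant entries. Hence, for every outcome,
$$\lambda_1(B)\ge\mu:=Ne^{-R}\cosh^da .$$

For $i\ne j$ we have $\mathbb EB_{ij}^2=e^{-2R}\cosh^d(2a)$. Since $\cosh(2a)/\cosh^2a=1+\tanh^2a\le e^{a^2}$, this gives
$$\mathbb E\|B\|_F^2\le\mu^2\big(e^{2R}/N+e^{R^2/d}\big)\le\mu^2e^{\Lambda-\zeta}\big(1+2e^{-2\sqrt L}\big).$$

By Hoeffding's inequality, $x_i^Tx_j\le y$ holds for all $i\ne j$ except with probability at most $N^2e^{-5L}\le e^{-L}$. Conditioning on this event increases the expectation above by a factor of at most $1/(1-e^{-L})$. As $L$ is large, there is an outcome with
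$$B_{ij}\le\kappa:=e^{y-R}\quad(i\ne j),\qquad \|B\|_F^2\le e^{\Lambda-\zeta/2}\lambda_1(B)^2 .$$
Fix this outcome. Its points are distinct, so $B$ is positive definite. Using $(1+\epsilon)e^{-\Lambda}=\epsilon$, we obtain
$$(1+\epsilon)\,\tau_1(B)^2\le\big(1+\epsilon-\epsilon e^{\zeta/2}\big)\|B\|_F^2\le\Big(1-\frac{\epsilon\zeta}2\Big)\|B\|_F^2. \tag{7}$$

*The fast model on one block.* Let $\tilde B=CUC^T$ be any fast model of $B$ as in Question 1, with sketch size $s$. We claim that
$$\|B-\tilde B\|_F^2\ge\big(1-24se^{2y-R}\big)\|B\|_F^2. \tag{8}$$
This is trivial if no column is selected or if $s\kappa>\frac12$. Otherwise, Gershgorin's theorem places the eigenvalues of $S^TBS$ in $[\frac12,\frac32]$. The matrix $S^TC$ consists of columns of $S^TBS$, so its singular values are at least $\frac12$. Hence $0\preceq U\preceq6I$. Since $N\kappa^2\ge1$ and $\|B\|_F\ge Ne^{-R}$,
$$\|\tilde B\|_F\le\operatorname{tr}\tilde B\le6\|C\|_F^2\le6s(1+N\kappa^2)\le12se^{2y-R}\|B\|_F .$$
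This implies (8).

*Several blocks.* Let $K$ be block diagonal with $k$ copies of $B$. Every fast model of $K$ splits into fast models of the blocks. By (8), its squared error is at least $(k-24se^{2y-R})\|B\|_F^2$. By (7), the right-hand side of (1) is at most $k(1-\epsilon\zeta/2)\|B\|_F^2$. So (1) fails strictly whenever
$$s<\frac{k\epsilon\zeta}{48}\,e^{R-2y}. \tag{9}$$

The matrix $K$ is the limit of the RBF kernel matrices of $k$ translates of our point set, as the translates move apart. There are finitely many choices of $P$ and $S$. For each choice the fast model is continuous at $K$, because $S^TC$ has full column rank. The strict failure therefore persists for sufficiently distant translates.

Finally, $\epsilon\ge e^{-\Lambda}$ and $\Lambda\le L$, so the right-hand side of (9) is at least $k\exp(L-O(\sqrt{\Lambda L}))$. ∎

## Appendix F. Proof of Theorem 6

A *cell* is a translate of $[0,1)^d$ by an integer vector.

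### F.1 Key Lemmas

**Lemma 12.** *Let $A$ be the RBF kernel matrix of points lying in at most $M$ cells. For every integer $p\ge0$,*
$$T_{2^dp}(A)\le500^dM\lambda_{p+1}(A).$$

**Proof.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $e_\xi=(e^{\mathrm i\xi^Tx_j})_j$. Then
$$A=\int e_\xi e_\xi^*\,\gamma(\xi)\,d\xi=\Psi\Psi^*,\qquad\text{where}\quad\Psi g=\int g(\xi)\,e_\xi\,\gamma(\xi)\,d\xi\quad\text{for } g\in L^2(\gamma).$$
Let $\mathcal V$ be the complex span of the top $p$ eigenvectors of $A$. For every $g$,
$$\operatorname{dist}(\Psi g,\mathcal V)^2\le\lambda_{p+1}(A)\,\|g\|_{L^2(\gamma)}^2. \tag{10}$$

With $z$ ranging over the centers of the occupied cells, define
$$h(\eta)=1.1^d\prod_{l}(1-|\eta_l|)_+\sum_ze^{-\mathrm i\eta^Tz},$$
$$\chi(x)=\int h(\eta)e^{\mathrm i\eta^Tx}\,d\eta=\sum_z\prod_l1.1\Big(\frac{\sin((x_l-z_l)/2)}{(x_l-z_l)/2}\Big)^2 .$$
We have $\chi\ge1$ at every data point. The centers differ by integer vectors, so Parseval's identity on $[-\pi,\pi]^d$ gives $\int|h|^2\le(2.42\pi)^dM\le8^dM$.

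For $v\in\{\pm1\}^d$, let $D_v$ be the diagonal matrix with entries $e^{2\mathrm iv^Tx_j}/\chi(x_j)$. Then $\|D_v\|_2\le1$. The space $\mathcal W=\sum_vD_v\mathcal V$ has dimension at most $2^dp$.

Suppose that $\xi$ has sign pattern $v$. Then $e_\xi=D_v\Psi g$ for $g(\omega)=h(\omega-\xi+2v)/\gamma(\omega)$. By (10),
$$\operatorname{dist}(e_\xi,\mathcal W)^2\le\lambda_{p+1}(A)\int\frac{|h(\eta)|^2}{\gamma(\xi-2v+\eta)}\,d\eta .$$
Multiply by $\gamma(\xi)$ and integrate over the orthant of $v$. For fixed $\eta\in[-1,1]^d$, coordinate $l$ contributes the factor
$$\int_0^\infty e^{-t^2/2+(t-b)^2/2}\,dt=\frac{e^{b^2/2}}b\le31,\qquad b=2-v_l\eta_l\in[1,3].$$
Summing over the $2^d$ orthants gives
$$T_{2^dp}(A)\le\int\operatorname{dist}(e_\xi,\mathcal W)^2\,\gamma(\xi)\,d\xi\le(2\cdot31\cdot8)^dM\lambda_{p+1}(A).$$
This proves the lemma, since $2\cdot31\cdot8\le500$. ∎

**Lemma 13.** *Let $A$ be an RBF kernel matrix, and let $w$ and $j$ be positive integers.*

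*(a) If every cell contains at most $w$ points, then $\|A\|_2\le5^dw$.*

*(b) If $20^dj$ cells contain at least $w$ points each, then $\lambda_j(A)\ge4^{-d}w$.*

**Proof.** For (a), every row sum of $A$ is at most $w\big(\sum_{m\in\mathbb Z}e^{-(|m|-1)_+^2/2}\big)^d\le5^dw$.

For (b), keep exactly $w$ points in each of the $M=20^dj$ cells, and compress $A$ onto the normalized indicator vectors of these groups. The resulting $M\times M$ matrix has diagonal entries at least $e^{-d/2}w\ge2^{-d}w$. By (a), its spectral norm is at most $5^dw$.

Let $q$ be the number of its eigenvalues that are at least $2^{-d-1}w$. Comparing traces gives
$$2^{-d}wM\le5^dwq+2^{-d-1}wM .$$
Hence $q\ge20^{-d}M=j$, and the claim follows by interlacing. ∎

### F.2 Proof of the Theorem

Set
$$j=4\cdot400^dk,\quad M=20^dj,\quad \delta=\frac{400^{-d}}{12},\quad q=\frac{500^{2d}M}\delta,\quad p=2^dM+q,\quad r=2^dp .$$
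Then $r=2^{O(d)}k$. Let $H$ index the points in the $M$ most populated cells, and let $J$ index the remaining points. Put $A=K[H]$ and $\mu=\lambda_j(A)$.

If $J$ is nonempty, apply both parts of Lemma 13 with $w$ equal to the population of the $M$-th cell. This gives
$$\|K[J]\|_2\le20^d\mu ,$$
and the same bound is trivial if $J$ is empty.

Two applications of Lemma 12 give
$$\lambda_{p+1}(A)\le\frac{T_{2^dM}(A)}q\le\frac{500^dM\mu}q,\qquad T_r(A)\le500^dM\lambda_{p+1}(A)\le\delta M\mu .$$

Select columns by applying Lemma 2 to $A$ with parameter $r$, and let $E$ be the resulting Nyström residual of $K$. Then
$$\|E[H]\|_2\le\frac{T_r(A)}r\le\mu,\qquad \operatorname{tr}E[H]\le r\|E[H]\|_2+T_r(A)\le2\delta M\mu .$$
By Lemma 7(c) and $0\preceq E[J]\preceq K[J]$,
$$\|E\|_F^2\le2\delta M\mu\cdot3\cdot20^d\mu+k\|K[J]\|_2^2+\tau_k(K[J])^2\le\tfrac34j\mu^2+\tau_k(K[J])^2 .$$
On the other hand, $\tau_k(K[H])^2\ge(j-k)\mu^2\ge\frac34j\mu^2$. Lemma 7(d) now gives $\|E\|_F\le\tau_k(K)$.

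Part (a) of Lemma 2 gives the column count $2^{O(d)}k$. Part (b) gives the randomized algorithm. Its $O(nc)$ kernel evaluations take $O(ncd)$ time, which is $O(nc^2)$. ∎
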